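\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{+}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\aut}{\mathfrak{aut}}
\newcommand{\g}{\mathfrak g}
\newcommand{\p}{\mathfrak p}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\e}{\mathrm e}
\newcommand{\EndPairs}{\mathcal E}

\title{Four-Dimensional Semi-Homogeneous Convex Cones:\\ A Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
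Valiakhmetov, Obzherin, Chernov and Hildebrand have listed the proper convex cones in $\R^4$ whose automorphism group has an interior orbit of codimension at most one. We give a short proof of their theorem, including the uniqueness of the parameters. The cones are divided according to whether the Lie algebra of this group contains a nonzero nilpotent matrix. If it does, the cone has an affine section $2x>y^2+\phi(w)$. Up to affine changes the convex function $\phi$ is a complete invariant, and semi-homogeneity becomes a linear first-order differential equation for it. If it does not, the algebra is abelian, and the cone is an orthant or is fibred over an orthant by intervals or discs. Neither the canonical barrier nor any earlier classification of cones is used.
\end{abstract}

\section{Introduction}

The interior of a proper convex cone $K\subset\R^n$ carries a distinguished convex function, the canonical barrier, determined by
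\[
 \det D^2F=\e^{2F},\qquad F|_{\partial K}=+\infty
\]
\citep{HilCan,Fox}. Automorphisms of $K$ change $F$ only by constants. On a \emph{semi-homogeneous} cone, where their generic orbits have codimension at most one, computing $F$ therefore takes at most an ordinary differential equation. This is the reason for the interest in such cones in conic optimization. The three-dimensional ones were found by \citet{HilAff}, and the equations for six four-dimensional families were derived by \citet{VOCHode}.

The full list in dimension four is due to \citet{VOCH}, whose proof is the only one known to us. It uses the canonical barrier to extract a three-dimensional subalgebra $\Span(I,A,B)$ of the Lie algebra $\aut(K)$. For $[A,B]=0$ it goes through five block patterns and their subcases, locates a regular boundary orbit, and tests its convexity. For $[A,B]=B$ it treats three matrix normal forms, two possible projections of the cone, and several ranges of an exponent. The homogeneous cones and the products are taken from the classifications of \citet{KT} and \citet{HilAff}.

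Here we prove the same theorem by working with the whole algebra $\aut(K)$ and making a different case distinction.
\begin{itemize}
\item If $\aut(K)$ contains a nonzero nilpotent matrix, this matrix alone reduces $K$ to a convex function $\phi$ of one variable. One more symmetry gives a linear equation for $\phi$. Its solutions produce all the nonabelian families at once, and five of the named types turn out to come from the single formula $\phi''=w^{k-2}$, $k\in\R$.
\item Otherwise $\aut(K)$ is abelian. The Perron--Frobenius theorem then supplies the coordinates in which the cone takes its normal form, so block patterns need not be enumerated.
\end{itemize}
The homogeneous cones and the products appear along the way. Because the division is intrinsic, it also settles which of the listed cones are isomorphic. One evident overlap has to be added to the published tables; see Section~\ref{sec:3}.

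Several ingredients are borrowed. From \citet{VOCH} we take the notation, the description of a cone by an interval of values of an orbit invariant, and the sign argument against a largest Jordan block of even size (their Lemma~8; see also \citealp[Section~2]{CLT}). The matrix computation in our Lemma~\ref{lem:profile} is a group version of their Lemma~17. The inequality $2x>y^2+\phi(w)$ is modelled on the real Siegel domains of \citet{Vinberg}, and the two logarithmic cones are already written in this way in \citet{VOCH,VOCHode}. Fibring over a simplex occurs in the classification of generalized cusps by \citet{BCL}, whose three-dimensional domains correspond to the cones $L_4$, $K_{\mathrm{par}}$, $K_{\mathrm{pow},a}$ and $K^{p,q,r}_{0,1}$ below. The related classification of projectively homogeneous surfaces \citep{DDKR} is not used.

Section~\ref{sec:2} introduces the notation and the classical facts we rely on, and Section~\ref{sec:3} states the theorem. The structure of $\aut(K)$ is determined in Section~\ref{sec:4}. The two cases are solved in Sections~\ref{sec:5} and~\ref{sec:6}. Appendix~\ref{app:unique} shows that the resulting cones are distinct.

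\section{Cones and notation}\label{sec:2}

We use coordinates $(x,y,z,w)$ in $\R^4$, with basis $e_1,\dots,e_4$. The interior and the dual of a cone $K$ are $K^\circ$ and $K^*$, the $n$-dimensional Lorentz cone is $L_n$, and $\simeq$ denotes linear isomorphism.

\begin{definition}[Semi-homogeneous and parabolic cones]
A closed convex cone $K\subset\R^4$ is \emph{proper} if it has interior points and contains no line. Let $\Aut(K)$ be its group of linear automorphisms and $\g=\aut(K)$ the Lie algebra of this group, so that $I\in\g$. A proper cone is \emph{semi-homogeneous} if $\Aut(K)$ has an orbit of dimension at least three in $K^\circ$. We call it \emph{parabolic} if $\g$ contains a nonzero nilpotent matrix.
\end{definition}

Put $\Delta=2xz-y^2$, $H_\gamma=\Delta^{\gamma/2}z^{1-\gamma}$ and $t_\pm=\max(\pm t,0)$, and define
\[
 N(x,y,z,w)=(y,z,0,0),\qquad R(x,y,z,w)=(0,0,-w,z).
\]
An open interval other than $\R$ whose closure contains $0$ is a nonzero multiple of $(-\alpha,\beta)$ for exactly one pair $(\alpha,\beta)$ in
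\[
 \EndPairs=\{(\alpha,1):0\le\alpha\le1\}\cup\{(0,\infty),(1,\infty)\}.
\]

We need the following facts. The first is the Perron--Frobenius theorem in the form given by \citet{SV}. The others are textbook Lie theory \citep{Knapp}.
\begin{itemize}
\item[(F1)] If $\e^{tA}$ maps a proper cone in $\R^n$ into itself for all $t\ge0$, then the largest real part of an eigenvalue of $A$ is itself an eigenvalue, with an eigenvector in the cone.
\item[(F2)] A solvable Lie algebra of matrices can be triangularized over $\mathbb C$. A nonsolvable real Lie algebra contains $\mathfrak{so}_3$ or $\mathfrak{sl}_2(\R)$, according to whether its Levi factor is compact or not.
\item[(F3)] A finite-dimensional $\mathfrak{sl}_2(\R)$-module is a direct sum of modules $\operatorname{Sym}^j\R^2$. These are absolutely irreducible, of highest weight $j$, and the raising element acts on each as one Jordan block.
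\end{itemize}

\section{The classification}\label{sec:3}

Each cone in Tables~\ref{tab:1} and~\ref{tab:2} is the closure of the set given by the inequalities in its row.

\begin{theorem}[Classification; \citealp{VOCH}]\label{thm:main}
Every semi-homogeneous proper cone in $\R^4$ is linearly isomorphic to an entry of Table~\ref{tab:1} or Table~\ref{tab:2}. All entries are proper and semi-homogeneous. Two different entries are isomorphic exactly when this follows from the overlaps in the last column.
\end{theorem}

The overlap marked $\dagger$ is not recorded in the tables of \citet{VOCH}. It has to be included, because for $(\alpha,\beta)=(0,\infty)$ the inequalities of these two rows read $x,y,z,w>0$. In all other respects the statement is theirs.

\begin{table}[ht]
\caption{Homogeneous, product and abelian families.}\label{tab:1}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}llX@{}}
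\toprule
cone & inequalities & parameters and overlaps\\
\midrule
$\Rp^4$, $L_3\times\Rp$, $L_4$ & & \\
$K^3_{\exp}\times\Rp$ & $z,w>0$, $y>z\e^{x/z}$ & \\
$K^{p,3}_{\alpha,\beta}\times\Rp$ & $x,z,w>0$, $-\alpha<y/(x^{1/p}z^{1-1/p})<\beta$ & $p\ge2$, $(\alpha,\beta)\in\EndPairs$; $K^{2,3}_{1,1}\simeq L_3$; $(0,\infty)$ gives $\Rp^4$ ($\dagger$)\\
$K^{p,q,r}_{\alpha,\beta}$ & $x,y,z>0$, $-\alpha<w/(x^{1/p}y^{1/q}z^{1/r})<\beta$ & $p,q,r>1$ unordered, $\frac1p+\frac1q+\frac1r=1$, $(\alpha,\beta)\in\EndPairs$; $(0,\infty)$ gives $\Rp^4$ ($\dagger$)\\
$K^{2,2}_\lambda$ & $x,y>0$, $\sqrt{z^2+w^2}<x^\lambda y^{1-\lambda}$ & $0<\lambda<\frac12$; $\lambda=\frac12$ gives $L_4$\\
$K_{\mathrm{pow},a}$ & $z,w>0$, $y/z>\e^{x/z}(w/z)^{-a}$ & $0<a\le1$\\
$K_{\mathrm{par}}$ & $z>0$, $y/z>\exp(x/z+(w/z)^2)$ & \\
\bottomrule
\end{tabularx}
\end{table}

\begin{table}[ht]
\caption{Nonabelian families. Throughout, $(\alpha,\beta)\in\EndPairs$.}\label{tab:2}
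\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
cone & inequalities & parameters and overlaps\\
\midrule
$K^N_{\gamma,\alpha,\beta}$ & $x,z,\Delta>0$, $-\alpha H_\gamma<w<\beta H_\gamma$ & $0<\gamma<2$; $K^N_{1,1,1}\simeq L_4$; $(0,\infty)$ gives $L_3\times\Rp$\\
$K^N_{0,1,1}$ & $x,z,\Delta>0$, $|w|<z$ & $K^N_{0,\alpha,\beta}\simeq K^N_{0,1,1}$ if $\beta<\infty$, else $L_3\times\Rp$\\
$K^N_{2,1,1}$ & $x,z,\Delta>0$, $|w|z<\Delta$ & $K^N_{2,\alpha,\beta}\simeq K^N_{2,1,1}$ if $\alpha>0$, else $L_3\times\Rp$\\
$K^N_{\mathrm{mix},\gamma}$ & $x,z,\Delta>0$, $w>H_\gamma$ & $\gamma<0$\\
$K^N_{\mathrm{ext},\gamma}$ & $z>0$, $w>z^{1-\gamma}(-\Delta)_+^{\gamma/2}$ & $\gamma>2$\\
$K^N_{\log}$ & $x,z,\Delta>0$, $w<z\log(\Delta/z^2)$ & \\
$K^N_{\log,2}$ & $z,w>0$, $\Delta>2wz\log(w/z)$ & \\
\bottomrule
\end{tabularx}
\end{table}

Semi-homogeneity will be used only through its consequence $\dim\g\ge3$. Propositions~\ref{prop:abelian} and~\ref{prop:parabolic} prove the first two assertions of the theorem and the overlaps in Table~\ref{tab:2}. The overlaps in Table~\ref{tab:1} can be read off from the inequalities. Appendix~\ref{app:unique} excludes all further isomorphisms.

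\section{Structure of the Lie algebra}\label{sec:4}

In this section $K\subset\R^4$ is an arbitrary proper cone.

\begin{lemma}[Imaginary spectrum]\label{lem:imag}
Let $0\ne A\in\g$ have all its eigenvalues on the imaginary axis. Then in suitable coordinates either $A$ is a multiple of $R$, or $A=N$, $e_1\in K$, and $z\ge0$ on $K$.
\end{lemma}

\begin{proof}
A limit of automorphisms maps $K$ into $K$. If both $M$ and $-M$ do so, then $M=0$.

Let $A$ be nilpotent, with $A^j\ne0=A^{j+1}$. Then $|t|^{-j}\e^{tA}\to(\pm1)^jA^j/j!$ as $t\to\pm\infty$. Hence $j$ is even, so $j=2$ and $A^2K\subset K$. In a Jordan basis $A=N$ and $A^2(x,y,z,w)=ze_1$. Thus $z$ does not change sign on $K$, and we negate the basis if necessary.

If $A$ is not nilpotent, (F1) shows that its eigenvalues are $0,0,\pm i\tau$ with $\tau\neq0$. So we may write $A=\tau R+M$ with $M^2=MR=RM=0$. Now $|t|^{-1}\e^{tA}=|t|^{-1}(\e^{t\tau R}+tM)\to\pm M$, whence $M=0$.
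\end{proof}

\begin{definition}[Profiles]
A \emph{profile} is a convex function $\phi:J\to\R$ on a nonempty open interval, other than an affine function on all of $\R$. Its cone is
\[
 K_\phi=\cl\{(x,y,z,w):z>0,\ w/z\in J,\ \Delta/z^2>\phi(w/z)\}.
\]
We write $\phi\sim\psi$ if $\psi(hw+b)=s^2\phi(w)+cw+d$ for some constants with $hs\ne0$, the two sides having the same domain.
\end{definition}

Thus the class of $\phi$ is given by the interval $J$ and the measure $\phi''$, up to affine changes of $w$ and positive factors. In the hyperplane $z=1$ we use the coordinates $(u,y,w)$, where $u=2x-y^2$. There the interior of $K_\phi$ is given by $u>\phi(w)$, and $\e^{tN}$ is the translation $y\mapsto y+t$. The profile $w^2$ on $\R$ gives $L_4$, and the profile $0$ on $(0,\infty)$ gives $L_3\times\Rp$.

\begin{lemma}[Reduction to one variable]\label{lem:profile}
\leavevmode
\begin{enumerate}
\item[(a)] Each $K_\phi$ is proper, and $N\in\aut(K_\phi)$. Conversely, if $0\neq A\in\aut(K)$ is nilpotent, then $A=N$ and $K=K_\phi$ in suitable coordinates.
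\item[(b)] We have $\phi\sim\psi$ if and only if some isomorphism $K_\phi\to K_\psi$ normalizes the line $\R N$.
\item[(c)] The normalizer of $\R N$ in $\aut(K_\phi)$ is $\Span(I,N)\oplus\p_\phi$, where $\p_\phi$ consists of those matrices $A$ below for which the accompanying planar flow preserves the graph $u=\phi(w)$:
\begin{equation}\label{eq:flow}
 A=\begin{pmatrix}k&0&d/2&c/2\\0&k/2&0&0\\0&0&0&0\\0&0&b&h\end{pmatrix},
 \qquad
 \begin{aligned}\dot w&=hw+b,\\ \dot u&=ku+cw+d.\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $2x>y^2+\phi(w)$ is open, convex and invariant under $\e^{tN}$. Along a line contained in it, the convex function $y^2+\phi(w)$ would have an affine majorant, so both summands would be affine. Then $y$ and $w$ would be constant and $x$ bounded below, which is absurd. Hence $K_\phi$ is proper.

Conversely, take the coordinates of Lemma~\ref{lem:imag}. By invariance under $\e^{tN}$, the section $z=1$ of $K^\circ$ is given by a condition $(w,u)\in E$, where $E$ is its slice $y=0$. This slice is open and convex, contains no line, and is stable under increasing $u$ because $e_1\in K$. So it is the strict epigraph of a profile.

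(b) Since $e_2=Ne_3$ and $e_1=N^2e_3$, a solution of $gN=sNg$, $s\ne0$, is obtained by choosing $ge_3\in\R^4$ and $ge_4\in\ker N$ freely. The invertible solutions that preserve the half-space $z>0$ are therefore the positive multiples of
\[
 g=\begin{pmatrix}s^2&st&(d+t^2)/2&c/2\\0&s&t&0\\0&0&1&0\\0&0&b&h\end{pmatrix},\qquad hs\ne0.
\]
On $z=1$ this is the map $(u,y,w)\mapsto(s^2u+cw+d,\ sy+t,\ hw+b)$, which proves (b). Differentiating at $g=I$ gives (c); the parameter $t$ contributes $N$.
\end{proof}

For $A\in\p_\phi$ the interval $J$ is invariant under $\dot w=hw+b$. Where $hw+b\ne0$, the graph of $\phi$ is a trajectory, so $\phi$ is smooth and
\begin{equation}\label{eq:ode}
 (hw+b)\,\phi'=k\phi+cw+d.
\end{equation}
Where $hw+b=0$, the point of the graph is fixed, so the right-hand side of \eqref{eq:ode} vanishes.

\begin{theorem}[Three types of algebras]\label{thm:algebra}
If $K\not\simeq L_4$, then one of the following holds.
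\begin{enumerate}
\item[(A)] $\g$ is abelian and has no nonzero nilpotent element.
\item[(B)] The nilpotent elements of $\g$ form a one-dimensional ideal.
\item[(C)] $\g=\mathfrak s\oplus\mathfrak z$, where $\mathfrak z$ is the centre and $\mathfrak s\cong\mathfrak{sl}_2(\R)$ contains all nilpotent elements of $\g$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that \emph{commuting nonzero nilpotent elements of $\g$ are proportional}. By Lemma~\ref{lem:profile} we may assume that $K=K_\phi$, that the first element is $N$, and that the second is $\sigma I+tN+A$ with $A\in\p_\phi$. Its eigenvalues are $\sigma+k$, $\sigma+k/2$, $\sigma$, $\sigma+h$, so $\sigma=k=h=0$. If $b\ne0$, then $J=\R$ and $b\phi'=cw+d$, which gives $\phi\sim w^2$ and $K\simeq L_4$. Hence $b=0$. Then $cw+d=0$ on $J$, and $A=0$.

Let $\g$ be solvable, and triangularize it. The nilpotent elements are those with zero diagonal, so they form a nilpotent ideal $\mathfrak n\supset[\g,\g]$. If $\mathfrak n=0$, we have (A). Otherwise $\mathfrak n$ has a nonzero central element, which spans $\mathfrak n$ by the first step. This is (B).

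Let $\g\supset\mathfrak{so}_3$. Averaging over the corresponding compact group gives fixed points $v\in K^\circ$ and $\ell\in(K^*)^\circ$. The group acts faithfully on the three-dimensional space $\ker\ell$, hence as the full rotation group of an inner product. The compact section $K\cap(v+\ker\ell)$ is then a ball, contrary to $K\not\simeq L_4$.

By (F2) there remains the case $\g\supset\mathfrak s\cong\mathfrak{sl}_2(\R)$. Let $D,B\in\mathfrak s$ be the standard elements with $[D,B]=2B$, and regard $\g$ as an $\mathfrak s$-module. A highest weight vector of positive weight commutes with $B$. Like $B$, it is nilpotent, since it raises the eigenvalues of $D$ on $\R^4$. So it is a multiple of $B$. Consequently $\g=\mathfrak s\oplus\mathfrak z$ with $[\mathfrak s,\mathfrak z]=0$. By Lemma~\ref{lem:imag} and (F3), the irreducible summands of $\R^4$ have dimensions $3$ and $1$. By Schur's lemma $\mathfrak z$ acts by scalars on each, and thus is the centre. Nilpotent elements of $\g$ and elements of $\mathfrak s$ are traceless on both summands. A nilpotent element therefore has no component in $\mathfrak z$, and (C) holds.
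\end{proof}

For $K=K_\phi\not\simeq L_4$, the normalizer of $\R N$ is all of $\g$ in case (B) and has dimension $2+\dim\mathfrak z$ in case (C). Hence
\begin{equation}\label{eq:dim}
 \dim\p_\phi=\dim\g-2\quad\text{in case (B)},\qquad
 \dim\p_\phi=\dim\mathfrak z\ge1\quad\text{in case (C)}.
\end{equation}

\section{The nonparabolic case}\label{sec:5}

\begin{proposition}[Three normal forms]\label{prop:abelian}
Let $K\not\simeq\Rp^4$ be proper and not parabolic, with $\dim\g\ge3$. Then $\dim\g=3$, and in suitable coordinates $K^\circ$ is given by one of
\begin{align}
 &x,y,z>0,\quad -\alpha<w/(x^{a_1}y^{a_2}z^{a_3})<\beta,\tag{P}\\
 &x,y,z>0,\quad w/z<\log(x/z)+a\log(y/z),\tag{E}\\
 &x,y>0,\quad \sqrt{z^2+w^2}<x^\lambda y^{1-\lambda}.\tag{R}
\end{align}
Here $0\le a_i<1$, $\sum a_i=1$, $(\alpha,\beta)\in\EndPairs\setminus\{(0,\infty)\}$, $0\le a\le1$ and $0<\lambda<\frac12$. Conversely, these inequalities define proper semi-homogeneous cones.
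\end{proposition}

Up to the names of the coordinates, (P) is $K^{p,q,r}_{\alpha,\beta}$ if all $a_i>0$, and $K^{p,3}_{\alpha,\beta}\times\Rp$ otherwise. Likewise (E) is $K_{\mathrm{pow},a}$ if $a>0$ and $K^3_{\exp}\times\Rp$ if $a=0$, while (R) is $K^{2,2}_\lambda$.

We begin with the converse. The three sets are convex by concavity of the geometric mean and of the logarithm, and they contain no line. They are invariant under the three-dimensional abelian algebras $\mathfrak a$ of matrices
\begin{equation}\label{eq:a}
\begin{aligned}
 \text{(P)}\quad&\diag(\xi,\eta,\zeta,a_1\xi+a_2\eta+a_3\zeta),\\
 \text{(E)}\quad&\diag(\xi,\eta,\zeta,\zeta)+\bigl((\xi-\zeta)+a(\eta-\zeta)\bigr)e_4e_3^T,\\
 \text{(R)}\quad&\diag(\xi,\eta,\rho,\rho)+\tau R,\qquad\rho=\lambda\xi+(1-\lambda)\eta,
\end{aligned}
\end{equation}
whose generic orbits have dimension three.

Now let $K$ be as in the proposition. Since $L_4$ is parabolic, Theorem~\ref{thm:algebra} applies and $\g$ is abelian. By Lemma~\ref{lem:imag}, either $R\in\g$ in suitable coordinates, or no nonzero element of $\g$ has imaginary spectrum.

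\subsection{The algebra contains a rotation}

The projection $\frac12(I+\e^{\pi R})$ onto the $(x,y)$-plane maps $K^\circ$ into itself. Its image is thus the interior of a proper planar cone, which we take to be the quadrant $x,y>0$. The fibres are discs, and their radius $f(x,y)$ is finite and concave.

An element of $\g$ commutes with $R$, and its flow preserves the quadrant. Hence it has the form $\diag(\xi,\eta,\rho,\rho)+\tau R$, with $f(\e^\xi,\e^\eta)=\e^\rho f(1,1)$. The linear map sending it to $(\xi,\eta)$ therefore has kernel $\R R$. So this map is onto and $\dim\g=3$. Since $I\in\g$, we have $\rho=\lambda\xi+(1-\lambda)\eta$ for some $\lambda$, and $f=f(1,1)x^\lambda y^{1-\lambda}$. Concavity gives $0\le\lambda\le1$. After scaling $(z,w)$ and possibly exchanging $x,y$, we have $f(1,1)=1$ and $\lambda\le\frac12$. The values $0$ and $\frac12$ give the parabolic cones $L_3\times\Rp$ and $L_4$. This leaves (R).

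\subsection{The algebra contains no rotation}

The weights of $\g$ are the diagonal entries of a triangular form, viewed as linear functions on $\g$. Let $P\subset\g^*$ be the convex hull of their real parts. By assumption these real parts have no common zero except $0$, so the vertices of $P$ span $\g^*$.

\emph{Each vertex $\chi$ of $P$ is the weight of a common eigenvector in $K^*$.} Indeed, choose a basis $A_1,\dots,A_n$ of $\g$ such that evaluation at $A_1$ is maximal on $P$ only at $\chi$. By (F1), the cone $\{\ell\in K^*:\ell A_1=\chi(A_1)\ell\}$ is nonzero. It is invariant under $\exp\g$ and proper in its span. We may thus apply (F1) to it with $A_2$, and continue with the remaining $A_i$. The result is a common eigenvector in $K^*$. Its weight is real and agrees with $\chi$ at $A_1$, so it equals $\chi$.

Choose $n=\dim\g$ vertices that form a basis of $\g^*$. The corresponding linear forms are independent and positive on $K^\circ$, and $\exp\g$ rescales them by arbitrary positive factors. So they map $K^\circ$ onto the open orthant of $\R^n$, on which $\exp\g$ is transitive. As $K\not\simeq\Rp^4$, we get $n=3$.

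Call these forms $x,y,z$ and their weights $\xi,\eta,\zeta$. The line $x=y=z=0$ is invariant and carries the fourth weight $\omega$. For any fourth coordinate $w$, the fibre of $K^\circ$ over $(1,1,1)$ is an open interval $T\ne\R$. By transitivity this fibre determines $K$.

\textbf{Four distinct weights.} Take $w$ of weight $\omega=a_1\xi+a_2\eta+a_3\zeta$. Evaluation at $I$ gives $\sum a_i=1$. With $m=x^{a_1}y^{a_2}z^{a_3}$ the ratio $w/m$ is invariant, so
\[
 K^\circ=\{x,y,z>0,\ w/m\in T\}.
\]
Since $K$ is not an orthant, $T$ has a finite nonzero endpoint. Hence $m$ is convex or concave. The Hessian determinant of $x^{a_1}y^{a_2}$ at $(1,1)$, which equals $a_1a_2a_3$, is therefore nonnegative. If one exponent were negative, a second would be nonpositive, say $a_1<0$ and $a_2\le0$. But then the vertex $\zeta=(\omega-a_1\xi-a_2\eta)/a_3$ would be a convex combination of the other weights. So all $a_i\ge0$, and $a_i<1$ because the weights are distinct. Now $m$ is concave and not linear. Convexity of $K$ forces $\inf T\le0\le\sup T$, and rescaling $w$ gives (P).

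\textbf{A repeated weight.} Say $\omega=\zeta$, and take $w$ in the generalized weight space of $z$. Then $w\circ A=\zeta(A)w+\nu(A)z$ for $A\in\g$, where $\nu\in\g^*$. Since $\nu(I)=0$, we can write $\nu=a_1(\xi-\zeta)+a_2(\eta-\zeta)$. The expression below is then invariant, so
\[
 K^\circ=\{x,y,z>0,\ w/z-a_1\log(x/z)-a_2\log(y/z)\in T\}.
\]
Here $(a_1,a_2)\ne0$, as $K$ is not an orthant. The function $a_1\log x+a_2\log y$ must be concave if $T$ is bounded above, and convex if $T$ is bounded below. After a reflection of $w$ we therefore have $a_1,a_2\ge0$ and $T=(-\infty,t)$. Replacing $w$ by $(w-tz)/\max(a_1,a_2)$, and exchanging $x,y$ if necessary, gives (E). Proposition~\ref{prop:abelian} is proved. \qed

\section{The parabolic case}\label{sec:6}

\begin{proposition}[Profiles with a symmetry]\label{prop:parabolic}
A parabolic cone with $\dim\g\ge3$ is isomorphic to $K_\phi$ for a profile in Table~\ref{tab:3}. These cones are semi-homogeneous and are isomorphic to the cones named there. The overlaps in Table~\ref{tab:2} hold.
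\end{proposition}

\begin{table}[ht]
\caption{Profiles of the parabolic cones, with $\gamma=2/k$. In the last five rows $\phi''$ is a positive multiple of $w^{k-2}$.}\label{tab:3}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
$J$ & $\phi(w)$ & parameters & $K_\phi$\\
\midrule
$(-1,1)$ & $0$ & & $K^N_{0,1,1}$\\
\midrule
$\R$ & $\e^w$ & & $K^N_{\log}$\\
$\R$ & $|w|$ & & $K^N_{2,1,1}$\\
$\R$ & $w_+^k+\theta w_-^k$ & $k>1$, $0\le\theta\le1$ & $K^N_{\gamma,\alpha,1}$ if $\theta=\alpha^k>0$; \ $K^N_{\gamma,1,\infty}$ if $\theta=0$\\
\midrule
$(0,\infty)$ & $0$ & & $L_3\times\Rp$\\
$(0,\infty)$ & $w^k$ & $k>1$ & $K^N_{\gamma,0,1}$\\
$(0,\infty)$ & $2w\log w$ & $k=1$ & $K^N_{\log,2}$\\
$(0,\infty)$ & $-w^k$ & $0<k<1$ & $K^N_{\mathrm{ext},\gamma}$\\
$(0,\infty)$ & $-\log w$ & $k=0$ & $K_{\mathrm{par}}$\\
$(0,\infty)$ & $w^k$ & $k<0$ & $K^N_{\mathrm{mix},\gamma}$\\
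\bottomrule
\end{tabular}
\end{table}

\begin{proof}
The profile $w^2$ of $L_4$ is in the table. Any other cone under consideration is some $K_\phi$ with $\p_\phi\ne0$, by Lemma~\ref{lem:profile} and \eqref{eq:dim}. Take $0\ne A\in\p_\phi$. After scaling $A$ and translating $w$, the coefficient $hw+b$ in \eqref{eq:ode} is $0$, $1$ or $w$.

\textbf{Coefficient $0$.} Here $k\phi+cw+d=0$, and $k\ne0$ because $A\ne0$. So $\phi$ is affine, and it is equivalent to $0$ on $(-1,1)$ or on $(0,\infty)$.

\textbf{Coefficient $1$.} Here $J=\R$ and $\phi'''=k\phi''$. So $\phi''$ is a positive multiple of $\e^{kw}$, and $\phi\sim w^2$ or $\phi\sim\e^w$.

\textbf{Coefficient $w$.} Up to reflection, $J$ is $(0,\infty)$ or $\R$. For $w\ne0$, differentiating \eqref{eq:ode} gives
\begin{equation}\label{eq:euler}
 w\phi''=(k-1)\phi'+c,\qquad w\phi'''=(k-2)\phi''.
\end{equation}
Thus $\phi''=C^{\pm}|w|^{k-2}$ for $\pm w>0$, with $C^\pm\ge0$. For $J=(0,\infty)$ this gives the last six rows. For $J=\R$, convexity implies that $\phi'$ has finite one-sided limits at $0$. If $k\le1$, this forces $C^\pm=0$, and $\phi\sim|w|$. If $k>1$, both limits equal $-c/(k-1)$ by \eqref{eq:euler}. Then $\phi''$ has no atom, and $\phi\sim w_+^k+\theta w_-^k$.

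Conversely, each profile in the table is preserved by a nonzero flow \eqref{eq:flow}. One can take $(\dot w,\dot u)=(0,u)$ for $0$, $(1,u)$ for $\e^w$, $(w,u+2w)$ for $2w\log w$, $(w,-1)$ for $-\log w$, and $(w,ku)$ for the others, with $k$ their degree of homogeneity. This flow moves a generic point $(w,u)$, while $N$ moves only $y$ and the homotheties move $z$. So generic orbits have dimension at least three.

To identify the cones, set $z=1$ in Table~\ref{tab:2} and solve the inequalities for $u=\Delta$. The last four rows give the stated profiles directly. For $K^N_{\gamma,\alpha,\beta}$ with $0<\gamma\le2$ one obtains, with $k=2/\gamma$ and $1/\infty=0$,
\[
 (w_+/\beta)^k+(w_-/\alpha)^k\ \text{ on }\R\quad(\alpha>0),\qquad
 (w/\beta)^k\ \text{ on }(0,\infty)\quad(\alpha=0).
\]
For $\gamma=0$ one obtains $0$ on $(-\alpha,\beta)$. Comparing domains and second derivatives yields the corresponding rows of Table~\ref{tab:3} and all overlaps of Table~\ref{tab:2}. Finally, the section $z=1$ of $K_{\mathrm{par}}$ is $-x-w^2>-\log y$. Substituting $(-2x,w,y)$ for $(x,y,w)$ turns it into $u>-\log w$.
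\end{proof}

\section{Conclusion}

Apart from the orthant, the four-dimensional semi-homogeneous cones come from three fibrations over an orthant and from the solutions of the single equation \eqref{eq:ode}. The proof gives slightly more than Theorem~\ref{thm:main}. A proper cone in $\R^4$ is semi-homogeneous as soon as $\dim\Aut(K)\ge3$. Moreover, by Lemma~\ref{lem:profile} and Proposition~\ref{prop:unique1} below, all parabolic cones in $\R^4$ are classified by their profiles, whether they are semi-homogeneous or not.

\appendix

\section{Uniqueness of parameters}\label{app:unique}

\begin{proposition}[The profile is a complete invariant]\label{prop:unique1}
We have $K_\phi\simeq K_\psi$ if and only if $\phi\sim\psi$. The profiles in Table~\ref{tab:3} are pairwise inequivalent.
\end{proposition}

\begin{proof}
Equivalent profiles give isomorphic cones by Lemma~\ref{lem:profile}(b). Let $K_\phi\simeq K_\psi\not\simeq L_4$. All nilpotent lines in $\mathfrak{sl}_2(\R)$ are conjugate under inner automorphisms. So in both cases (B) and (C), the automorphism group is transitive on the nilpotent lines of $\g$. The isomorphism can therefore be chosen to normalize $\R N$, and $\phi\sim\psi$. If $K_\phi\simeq L_4$, then $z=0$ is the tangent hyperplane along $e_1$. The section $z=1$ is then bounded by a paraboloid with axis $e_1$, and $\phi\sim w^2$.

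In Table~\ref{tab:3}, a bounded interval occurs once. On $(0,\infty)$ the only affine changes are dilations, which preserve the vanishing of $\phi''$ and its exponent $k-2$. On $\R$, consider the set of points near which $\phi''$ is a positive continuous function. It is empty only for $|w|$. It is $\R$ only for $\e^w$ and $w^2$, which are inequivalent. In all other cases its boundary is $\{0\}$. An equivalence must then fix $0$, so it preserves $k$ and $\theta\in[0,1]$.
\end{proof}

\begin{proposition}[The remaining cones]\label{prop:unique2}
Let $K$ be given by (P), (E) or (R). Exclude (P) with exponents $\frac12,\frac12,0$ and $\alpha=\beta=1$, which is $L_3\times\Rp$. Then $K$ is not parabolic, and it determines its type and its parameters, up to the order of the $a_i$.
\end{proposition}

\begin{proof}
\emph{$K$ is not isomorphic to $L_4$ or $L_3\times\Rp$.} The boundary of either of these lies in the union of one irreducible quadric and one hyperplane. Their affine plane sections through interior points are thus bounded by pieces of conics and lines. The cone $K$ has such a section bounded by the graph of $\log t$ in case (E), of $t^\lambda$ in case (R), and of a nonzero multiple of $t^{a_i}$, for each $i$, in case (P). Neither $\log t$ nor a power with exponent in $(0,1)\setminus\{\frac12\}$ satisfies a quadratic equation on an interval. This leaves (P) with exponents $\frac12,\frac12,0$. There $\partial K$ contains open pieces of two different irreducible quadrics if $0<\alpha<1$, and of two different hyperplanes if $(\alpha,\beta)$ is $(0,1)$ or $(1,\infty)$.

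\emph{$K$ is not parabolic.} Suppose $K\simeq K_\phi$. The algebra $\mathfrak a\subset\g$ in \eqref{eq:a} is abelian, three-dimensional, and has no nonzero nilpotent element. In case (B) this gives $\dim\g\ge4$. In case (C) it gives $\dim\mathfrak z\ge2$, because abelian subalgebras of $\mathfrak{sl}_2(\R)$ have dimension at most one. Either way $\dim\p_\phi\ge2$ by \eqref{eq:dim}. So $\p_\phi$ has a nonzero element with $h=0$, and one of the first two cases in the proof of Proposition~\ref{prop:parabolic} applies. By the previous step we may then assume that $\phi$ is $\e^w$ on $\R$ or $0$ on $(-1,1)$. For the former, \eqref{eq:ode} gives $h=c=d=0$ and $b=k$. For the latter, invariance of $J$ gives $h=b=0$, and then $c=d=0$. In both cases $\dim\p_\phi=1$, a contradiction.

\emph{The parameters.} Since $K$ is not polyhedral, Proposition~\ref{prop:abelian} now shows that $\g=\mathfrak a$. An isomorphism between two such cones therefore conjugates their algebras \eqref{eq:a} and matches the weights. These distinguish the types: (R) has nonreal weights, (E) has a double real weight, and (P) has four distinct real weights.

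In (R), the real weights are $\xi,\eta$, and the other two have real part $\lambda\xi+(1-\lambda)\eta$. This determines $\lambda<\frac12$. In (E), the double weight is $\zeta$, and the diagonalizable elements form the plane $(\xi-\zeta)+a(\eta-\zeta)=0$. This determines the ratio $1:a$ up to order, and hence $a\in[0,1]$. In (P), the weight of $w$ is the only one that is a convex combination of the others, and the coefficients are the $a_i$. An isomorphism thus permutes $x,y,z$ together with their exponents and rescales the four coordinates. It multiplies $w/(x^{a_1}y^{a_2}z^{a_3})$ by a nonzero constant, so it preserves $(\alpha,\beta)\in\EndPairs$.
\end{proof}

Once the listed overlaps are removed, Tables~\ref{tab:1} and~\ref{tab:2} consist of $\Rp^4$, the cones of Table~\ref{tab:3}, and the cones of Proposition~\ref{prop:unique2}. Only the first is polyhedral, and the two propositions separate all the others. This completes the proof of Theorem~\ref{thm:main}.

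\end{document}
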